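# A Short Analysis of Hierarchical Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the Dasgupta–Hsu label complexity bound for hierarchical sampling from one subadditive function on the cluster tree, and correct its dependence on the admissibility parameter $\beta$ as $\beta \to 1$.

## 1. Introduction

In *cluster-based active learning*, a learner receives a hierarchical clustering of some data and pays for each label it inspects. It hopes that the tree can be cut into a few clusters, each dominated by one label. Dasgupta and Hsu (2008) gave an algorithm that competes with any such cut, or *pruning*. Their main theorem concerns the case where clusters are sampled in proportion to their size. It says that if a pruning $Q$ of depth $d_Q$ has error $\epsilon(Q) \le \eta$, then with probability at least $1-\delta$ the learner's error is at most $(\beta+1)\epsilon(Q)+\eta$ after

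$$O\left(\kappa\cdot\frac{|Q|}{\eta}\log\frac{2^{d_Q}kB|Q|}{\eta\delta}\right), \qquad \kappa=\frac{\beta+1}{\beta-1}, \tag{1}$$

queries. Here $k$ is the number of labels, $B$ is the batch size, and $\beta>1$ is a parameter of the algorithm, set to 2 in their experiments.

**Earlier analyses.** The original argument is a sketch resting on four lemmas, whose proofs are deferred to a full version. The lemmas provide confidence intervals, uniform convergence over all labeled partial prunings, admissibility of true majority labels, and a bound on the cost of descending too far. The sketch then divides both $Q$ and the learner's pruning into three parts and compares them.

We know of no other proof of the theorem. Dasgupta (2011) surveys the approach. Urner et al. (2013) and Kpotufe et al. (2015) analyze related procedures under distributional assumptions, and Dasgupta and Freund (2023) study a different algorithm that uses overlapping regions.

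**Our argument.** We define a function $\phi$ on the nodes of the tree. At the root it bounds the learner's error. At any node it is at most the sum of its values at the two children, and also at most $\beta+1$ times that node's minority mass plus a small term. The theorem then follows from

$$\text{error}\ \le\ \phi(\text{root})\ \le\ \sum_{q\in Q}\phi(q).$$

No uniform convergence over prunings is needed, and the learner's pruning is never compared with $Q$. The only outside tools are tail bounds for a binomial variable.

The conclusion is also stronger. It holds for all prunings and times at once, it does not assume $\epsilon(Q)\le\eta$, and the factors $2^{d_Q}$ and $B$ disappear from (1). In particular, we obtain (1) for every fixed $\beta>1$, with a constant that is uniform when $\beta$ is bounded away from 1. Our explicit bound has $\kappa^2$ where (1) has $\kappa$. This is unavoidable: Section 3.4 shows that (1) is false if its constant must also be uniform as $\beta\to1$.

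**What is borrowed.** Our Lemmas 1 and 2 are versions of Lemmas 1 and 4 of Dasgupta and Hsu, proved here in full. Writing off nodes of small weight is also their idea. The proof of Lemma 2 is the classical covering argument for the dyadic maximal inequality (Calderón & Zygmund, 1952). Putting the empirical variance into Bernstein's inequality is standard (Audibert et al., 2009), as is absorbing a square-root deviation into a constant factor. Local error bounds for trees appear in Kearns and Mansour (1998), Mansour and McAllester (2000), and Scott and Nowak (2003).

## 2. Small Clusters and Ties

The learner may split a cluster only after certifying some label there as *admissible*, meaning that its error is within a factor $\beta$ of the best. Two informal examples show what an analysis of this rule must handle.

First, suppose the learner descends a long path $u_1,u_2,\ldots$, shedding a small cluster at each step. These clusters have too few samples for a certificate, so they inherit labels from their parents. We cannot charge each one's mistakes to the minority points of its parent, since the parents are nested and the same points would pay many times. Lemma 2 avoids this by charging only to maximal nodes.

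Second, suppose the root has two pure children of equal size and opposite labels. A single split would remove all error. But to certify a label at the root, the learner must show that its frequency exceeds $\frac1{\beta+1}=\frac12-\frac1{2\kappa}$, when that frequency is exactly $\frac12$. Such precision takes on the order of $\kappa^2$ samples.

## 3. A Node-by-Node Analysis of the Learner

We begin by restating the setting and algorithm of Dasgupta and Hsu. We measure all errors as fractions of the whole data set, so that they add over disjoint clusters.

### 3.1. Preliminary Definitions

**Prunings and their errors.** Let $T$ be a binary tree whose leaves are the data points, each with a hidden label in $\{1,\ldots,k\}$, $k\ge2$. Write $T_v$ for the subtree at $v$, and also for its set of points. Let $w_v$ be the fraction of the data lying in $T_v$, and $p_{v,l}$ the fraction of $T_v$ with label $l$. Put

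$$e_{v,l}=w_v(1-p_{v,l}),\qquad e_v=\min_l e_{v,l}.$$

A *pruning* $Q$ is a set of nodes whose subtrees partition the data. Its error is $\epsilon(Q)=\sum_{q\in Q}e_q$.

Let $d_v$ be the depth of $v$, except that we set $d_{\rm root}=1$ so that the logarithm below is defined. Then $d_Q=\max_{q\in Q}d_q$ satisfies $d_Q\le|Q|$.

**Estimates.** Fix $\delta\in(0,1)$. By round $t$ there have been $N=Bt$ queries. Let $n_v$ be the number that fell in $T_v$, and $\hat p_{v,l}$ the fraction of these with label $l$. Set $\hat e_{v,l}=w_v(1-\hat p_{v,l})$. We suppress the dependence on $t$. The confidence radius is the one in the original paper:

$$\Delta_{v,l}=\frac{5\lambda_v}{n_v}+\sqrt{\frac{9\,\hat p_{v,l}(1-\hat p_{v,l})\lambda_v}{2n_v}},\qquad \lambda_v=\ln\frac{kBt^2d_v^2}{\delta}.$$

The interval $[p^{\rm LB}_{v,l},p^{\rm UB}_{v,l}]$ is $\hat p_{v,l}\pm\Delta_{v,l}$, clipped to $[0,1]$. If $n_v=0$, take $\hat p_{v,l}=1/k$ and $\Delta_{v,l}=\infty$.

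**Admissible labels.** Label $l$ becomes *admissible* for $v$, and stays so, once

$$1-p^{\rm LB}_{v,l}<\beta\,(1-p^{\rm UB}_{v,l'})\quad\text{for all } l'\ne l. \tag{2}$$

**Scores.** If $v$ has no admissible label, its *score* is $S(v)=w_v$. Otherwise $S(v)$ is the least of the following:

- $\hat e_{v,l}$, for $l$ admissible for $v$ (stop at $v$ and use label $l$);
- $S(a)+S(b)$, if $v$ has children $a,b$ (split $v$).

In either case $0\le S(v)\le w_v$. In the original notation, $S(v)=w_v\,s(v,t)$.

### 3.2. The Algorithm

The learner maintains a pruning $P$, whose members we call *cells*, and a label $L(v)$ for each cell. It starts with $P=\{\text{root}\}$ and an arbitrary label.

**Algorithm 1** (Dasgupta & Hsu, 2008), with naive sampling. In each round $t=1,2,\ldots$:

1. Repeat $B$ times: select a cell $v$ with probability $w_v$, query a uniformly random point of $T_v$ (with replacement), and update the counts on the path from that point to $v$.
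2. Update the admissible labels and scores throughout $T$.
3. Refine and relabel each selected cell by following the choices that attain its score, breaking ties arbitrarily. A node with no admissible label is not split. Unless it is the root, it takes a label admissible for its parent.

When the learner is stopped, each point receives the label of its cell.

Call a node *split* if it is a strict ancestor of a cell, and *unsplit* otherwise. The learner's counts at unsplit nodes are exactly those of Section 3.1, while its counts at split nodes are frozen. As long as a node's counts stay fixed, its intervals only widen, so it gains no admissible labels. Thus every admissible label was admitted using up-to-date counts, and an unselected cell keeps its score.

Consequently, the algorithm has the following properties at the end of every round.

- **(A1)** The queries so far are independent and uniform over the data, since each is uniform given the past.
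- **(A2)** The label of a non-root cell is admissible for that cell or for its parent.
- **(A3)** Every cell $v$ satisfies $\hat e_{v,L(v)}\le S(v)$.

Let $\mathrm{err}(v)$ be the fraction of the data that lies in $T_v$ and is currently mislabeled. The learner's error is $\mathrm{err}(\text{root})$.

### 3.3. Naive Sampling

**Theorem 1** *Let $\beta>1$, $\kappa=(\beta+1)/(\beta-1)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every round $t$ and every pruning $Q$,*

$$\mathrm{err}(\mathrm{root})\ \le\ (\beta+1)\,\epsilon(Q)+\frac{120\,\kappa^2|Q|}{Bt}\ln\frac{kBt^2d_Q^2}{\delta}. \tag{3}$$

*In particular, for any $\eta\in(0,1)$, the error is at most $(\beta+1)\epsilon(Q)+\eta$ whenever*

$$Bt\ \ge\ \frac{480\,\kappa^2|Q|}{\eta}\ln\frac{480\,\kappa^2k|Q|^2}{\eta\delta}. \tag{4}$$

For $\beta$ bounded away from 1, the right side of (4) is $O\big(\frac{|Q|}{\eta}\log\frac{k|Q|}{\eta\delta}\big)$, which is within (1). The cases $\delta\ge1$ and $\eta\ge1$ of the original statement are trivial.

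Only the first lemma involves probability. It uses two textbook bounds on the mean $\hat p$ of $j$ independent Bernoulli($p$) variables (see Boucheron et al., 2013). Bernstein's inequality states that for $y>0$,

$$\Pr(|\hat p-p|\ge y)\le2\exp\left(-\frac{jy^2}{2p(1-p)+2y/3}\right),$$

and Chernoff's bound states that $\Pr(\hat p<p/2)\le e^{-jp/8}$.

**Lemma 1** *With probability at least $1-\delta$, for all nodes $v$ and rounds $t$:*

*(a) $|p_{v,l}-\hat p_{v,l}|\le\Delta_{v,l}$ for all $l$;*

*(b) $n_v\ge Nw_v/2$ if $Nw_v\ge40\lambda_v$.*

*Proof.* Fix $v$ and $t$, and write $\lambda=\lambda_v\ge\ln 2N$. Condition on $n_v=j$. If $j\le10$, then (a) is automatic: either $j=0$, or $\Delta_{v,l}\ge5\ln(2j)/j\ge1$.

For larger $j$, fix $l$, drop the subscripts, and put $x=\lambda/j$ and $D=|p-\hat p|$. By (A1) we may apply Bernstein's inequality, taking $y$ to be the positive root of $y^2=x(3p(1-p)+y)$. Except with probability $2e^{-3\lambda/2}$, we get

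$$D^2\le x\big(3p(1-p)+D\big)\le x\big(3\hat p(1-\hat p)+4D\big),$$

and hence $D\le4x+\sqrt{3\hat p(1-\hat p)x}\le\Delta$. Markov's inequality gives $\Pr(n_v>10)\le Nw_v/10$. So (a) fails with probability at most $\frac15kNw_ve^{-3\lambda/2}$.

Part (b) can fail only if $Nw_v\ge40\lambda>20$. By Chernoff's bound, it then fails with probability at most $e^{-5\lambda}\le\frac1{20}kNw_ve^{-3\lambda/2}$.

The total for $(v,t)$ is at most $\frac14kNw_ve^{-3\lambda/2}\le\delta w_v/(4t^2d_v^3)$. The weights at any one depth sum to at most 1. Counting the root separately, the sum over all $v$ and $t$ is at most

$$\frac\delta4\Big(\sum_{t\ge1}t^{-2}\Big)\Big(1+\sum_{d\ge1}d^{-3}\Big)<\frac\delta4\cdot1.65\cdot2.21<\delta.\qquad ∎$$

From now on, assume the conclusions of Lemma 1 and consider the end of a fixed round $t$. By (2) and Lemma 1(a),

$$l\text{ admissible for }u\quad\Longrightarrow\quad e_{u,l}\le\beta\,e_{u,l'}\ \text{ for all }l'\neq l. \tag{5}$$

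This controls the error in a split node, however far below it the learner has gone.

**Lemma 2** *If $v$ is split, then $\mathrm{err}(v)\le(\beta+1)e_v$.*

*Proof.* Let $l^*$ be a most frequent label of $T_v$. Mark each node $u$ of $T_v$ for which $w_u\le(\beta+1)e_{u,l^*}$. The maximal marked nodes have disjoint subtrees, so their total weight is at most $(\beta+1)e_{v,l^*}=(\beta+1)e_v$. It remains to show that every mislabeled point $z\in T_v$ lies in a marked node.

If $z$ was assigned $l^*$, then the leaf $z$ is itself marked. If it was assigned $l\ne l^*$, then by (A2), $l$ is admissible for a node $u$ that is either the cell of $z$ or that cell's parent. Since $v$ is split, $u$ belongs to $T_v$. Every point disagrees with at least one of $l$ and $l^*$, so (5) gives

$$w_u\le e_{u,l}+e_{u,l^*}\le(\beta+1)e_{u,l^*}.$$

Thus $u$ is marked. ∎

At unsplit nodes we work with the score. Fix a depth $d\ge1$ and let

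$$\tau=\frac{40\kappa^2}{N}\ln\frac{kBt^2d^2}{\delta}.$$

**Lemma 3** *If $v$ is unsplit and $d_v\le d$, then:*

*(a) $S(v)\le\frac32e_v+\tau$;*

*(b) $S(v)\le S(a)+S(b)+\tau$, if $v$ has children $a,b$;*

*(c) $\mathrm{err}(v)\le\frac43S(v)+\tau$, if $v$ is a cell.*

*Proof.* Each left side is at most $w_v$, so we may assume $w_v>\tau$. Lemma 1(b) then applies, and $x=\lambda_v/n_v$ satisfies

$$x\le\frac{\tau}{20\kappa^2w_v}\le\frac1{20\kappa^2}.$$

We bound the radius in two ways. First, $\Delta_{v,l}\le5x+\sqrt{9x/8}<1/(2\kappa)$ for all $l$. It follows that an empirically most frequent label $m$ is admissible. Indeed, for any $l\ne m$, the number $r=1-\hat p_{v,l}$ is at least $1/2$ and at least $1-\hat p_{v,m}$, so

$$1-p^{\rm LB}_{v,m}<(1+1/\kappa)\,r=\beta(1-1/\kappa)\,r<\beta(1-p^{\rm UB}_{v,l}).$$

The definition of the score now gives (b), as well as $S(v)\le\hat e_{v,m}=\min_l\hat e_{v,l}$.

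Second, the AM–GM inequality gives $\Delta_{v,l}\le\frac13(1-\hat p_{v,l})+(5+\frac{27}8)x$. Multiply by $w_v$, and use Lemma 1(a) and $w_vx\le\tau/20$:

$$|e_{v,l}-\hat e_{v,l}|\le\tfrac13\hat e_{v,l}+\tfrac12\tau\quad\text{for all }l.$$

One direction gives $\hat e_{v,l}\le\frac32e_{v,l}+\tau$, and minimizing over $l$ proves (a). The other gives $e_{v,l}\le\frac43\hat e_{v,l}+\tau$, and taking $l=L(v)$ proves (c) by (A3). ∎

**Proof of Theorem 1.** Take $d=d_Q$. On nodes with $d_v\le d$, define

$$\phi(v)=\begin{cases}\mathrm{err}(v)&\text{if $v$ is split,}\\[2pt] \frac43\big(S(v)+\tau\big)&\text{if $v$ is unsplit.}\end{cases}$$

This function has three properties.

1. $\mathrm{err}(v)\le\phi(v)$ if $v$ is split or is a cell, by definition and by Lemma 3(c) respectively.
2. $\phi(v)\le\phi(a)+\phi(b)$ if $v$ has children $a,b$ of depth at most $d$. For unsplit $v$, this is Lemma 3(b). For split $v$, each child is split or is a cell, so property 1 applies to both terms of $\mathrm{err}(v)=\mathrm{err}(a)+\mathrm{err}(b)$.
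3. $\phi(v)\le(\beta+1)e_v+3\tau$. For split $v$, use Lemma 2. For unsplit $v$, Lemma 3(a) gives $\phi(v)\le2e_v+\frac83\tau$.

Apply property 1 at the root, property 2 at the strict ancestors of $Q$, and property 3 on $Q$:

$$\mathrm{err}(\text{root})\le\phi(\text{root})\le\sum_{q\in Q}\phi(q)\le(\beta+1)\epsilon(Q)+3\tau|Q|.$$

This is (3). The event of Lemma 1 depends on neither $t$ nor $Q$, so (3) holds for all of them together.

Finally, put $X=240\kappa^2|Q|/\eta$ and $Y=k|Q|/\delta$. Since $Bt^2\le N^2$ and $d_Q\le|Q|$, the last term of (3) is at most $\eta X\ln(YN)/N$. Condition (4) reads $N\ge2X\ln(2XY)$. Under it, $\ln(YN)\le\ln(2XY)+N/(2X)\le N/X$, so that term is at most $\eta$. ∎

### 3.4. The Dependence on $\beta$

We now make the second example of Section 2 precise. It plays no part in the proof of Theorem 1.

**Proposition 1** *Let $k=2$, $B=1$ and $\delta=1/4$. Suppose the root has two pure children of weight $1/2$ with opposite labels. With probability greater than $1/2$, the learner has error $1/2$ in every round $t\le\kappa^2/2$.*

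*Proof.* The error is $1/2$ until the root is split, and splitting requires an admissible label there. With two labels, (2) is equivalent to

$$\hat p-\Delta>\frac1{\beta+1}=\frac12-\frac1{2\kappa},$$

where $\hat p$ and $\Delta$ are the root's statistics for the label in question.

Let $x=\lambda_{\rm root}/t=\ln(8t^2)/t$. Hoeffding's inequality, $\Pr(|\hat p-\frac12|>y)\le2e^{-2ty^2}$, shows that $|\hat p-\frac12|\le\sqrt{x/2}$ for all $t$, except with probability $\sum_t1/(4t^2)<1/2$. This event is the same for both labels. On it,

$$\Delta^2\ge25x^2+\tfrac92x\left(\tfrac14-\tfrac x2\right)\ge x,$$

so $\hat p-\Delta\le\frac12+\sqrt{x/2}-\sqrt x\le\frac12-\frac14\sqrt x$. If $t\le\kappa^2/2$, then $x\ge2/t\ge4/\kappa^2$, and neither label passes the test. ∎

Take $Q$ to be the two children and $\eta=1/4$, so that $\epsilon(Q)=0$. With a constant independent of $\beta$, bound (1) would promise error at most $1/4$, with probability at least $3/4$, after $O(\kappa)$ queries. Proposition 1 rules this out as $\beta\to1$. The constant in (1) must therefore depend on $\beta$, and the exponent of $\kappa$ in (4) cannot be lowered.
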